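# Nearly matching regret bounds for the capacitated MNL model with arbitrary revenue parameters and a fluctuating unit cost

Claude

*Autonomous unpublished manuscript*

**Keywords:** Assortment optimization, Multinomial logit model, Regret lower bound, Time-varying margins

## Abstract

This note studies dynamic assortment optimization under the multinomial logit model with $N$ products, capacity $K<N/2$ and horizon $T\ge N$. Peeters and den Boer proved that a regret of order $\sqrt{NT}$ is unavoidable for every vector of product revenues. We determine how far this conclusion extends when all products share a unit cost that is drawn uniformly from $[0,\sigma]$ in each period and observed by the seller, with $\sigma$ at most half the smallest revenue. For every revenue vector, we express the minimax regret through the spacings of the revenues. The expression is exact up to a factor $\log^4T$ and a constant that depends only on the smallest revenue. Constant revenues keep the rate $\sqrt{NT}$. Evenly spaced revenues have the rate

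$$\min\Big\{\sqrt{NT},\ N\Big(\frac{T^2}{\sigma K^2}\Big)^{1/5},\ N\Big(\frac{NT}{\sigma K}\Big)^{1/3}\Big\},$$

and no revenue vector has a smaller one. In particular, a cost fluctuation of any fixed size lowers the exponent of $T$ from $1/2$ to $1/3$ if and only if all revenues are distinct.

## 1. Introduction

This note is about how product revenues affect the cost of learning a good assortment. A seller offers at most $K$ out of $N$ products to each of $T$ customers, who choose according to a multinomial logit (MNL) model with unknown parameters.

For bounded preference parameters, the policies of Agrawal *et al.* [1,2] have regret of order $\sqrt{NT}$ up to logarithmic factors. Saha and Gaillard [11] and, in a model with display positions, Chen *et al.* [3] reach this rate with policies that may change the assortment after every customer. Chen and Wang [4] gave a matching lower bound for constant revenues. Peeters and den Boer [8] asked whether nonconstant revenues allow a smaller rate, and showed for $K<N/2$ that they do not.

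The proof in [8] tunes the preference parameters to the revenues so that all assortments of size $K$ are tied. Suppose now that every sale incurs a cost that is the same for all products but varies between customers, such as a delivery cost. If the revenues are constant, the tie survives. If they are distinct, it holds at only one value of the cost. The question of [8] therefore returns, and their construction no longer answers it.

Existing results on time-varying revenues do not answer it either. In contextual MNL models, Chen *et al.* [5] and Lee and Oh [7] obtain bounds of order $\sqrt T$ for the worst revenue sequence. For bandits with covariates, it is well known that the regret decreases when near-ties are rare; see Goldenshluger and Zeevi [6] and Perchet and Rigollet [9]. These works impose a margin condition. In our problem, the frequency and size of the near-ties depend on the unknown parameters, and the task is to find the worst pattern that a given revenue vector admits.

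We solve this problem, up to logarithmic factors, for independent uniform costs on $[0,\sigma]$, with $\sigma$ at most half the smallest revenue and $K<N/2$. We prove a lower bound for each revenue vector, which gives back the bound of [8] as $\sigma\downarrow0$. We then show that a single policy nearly attains it for all revenue vectors and all such $\sigma$. It follows that the $\sqrt{NT}$ bound remains valid for all revenue vectors as long as $\sigma\le (N/K)^2\sqrt{N/T}$, and that this threshold cannot be raised by more than logarithmic factors. Beyond it, evenly spaced revenues lead first to the rate $T^{2/5}$ and then to $T^{1/3}$.

## 2. Model and main results

The products $i\in[N]:=\{1,\dots,N\}$ have known revenues $0<\underline w=w_1\le\dots\le w_N\le1$ and an unknown preference vector $v\in\mathcal V:=[0,\infty)^N$. Let $\mathcal A_K:=\{S\subseteq[N]:|S|\le K\}$ and $v(S):=\sum_{i\in S}v_i$. Throughout, we assume that

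$$1\le K<N/2,\qquad T\ge N,\qquad 0<\sigma\le\underline w/2. \tag{2.1}$$

In period $t\in[T]$, a cost $\xi_t$ is drawn uniformly from $[0,\sigma]$, independently of the past. The seller observes it and offers $S_t\in\mathcal A_K$. The customer chooses $Y_t=i\in S_t$ with probability $v_i/(1+v(S_t))$, and otherwise buys nothing ($Y_t=0$). The cost has no effect on this choice. A policy $\pi$ selects $S_t$, possibly at random, as a function of $\xi_t$ and all earlier observations.

For $\xi\in\mathbb R$, define

$$r(S,v,\xi):=\frac{\sum_{i\in S}v_i(w_i-\xi)}{1+v(S)},\qquad r^*(v,\xi):=\max_{S\in\mathcal A_K}r(S,v,\xi).$$

The instantaneous regret is $R(S,v,\xi):=r^*(v,\xi)-r(S,v,\xi)$. The regret and the worst-case regret of $\pi$ are

$$\Delta_\pi(T,v):=\sum_{t=1}^T\mathbb E_v^\pi[R(S_t,v,\xi_t)],\qquad \Delta_\pi(T):=\sup_{v\in\mathcal V}\Delta_\pi(T,v).$$

The *$k$-spacings* of the revenues are the numbers $w_{i+k}-w_i$, $i\in[N-k]$. Let $d_k(n)$ be the $n$th smallest of them. With the convention $1/0=\infty$, put

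$$\Phi:=\max_{k\in[K]}\ \max_{n\in[N-k]}\ \min\bigg\{\sqrt{\frac{nkT}{K}},\ n\Big(\frac{T}{\sigma K\,d_k(n)}\Big)^{1/3}\bigg\}.$$

In the hardest instances, about $n$ products compete for about $k$ places in the assortment.

**Theorem 1.** *Assume (2.1). There is a constant $c_1>0$, depending only on $\underline w$, such that every policy $\pi$ satisfies*

$$\Delta_\pi(T)\ge c_1\Phi .$$

*This remains true if $\mathcal V$ is replaced by $[0,1]^N$.*

**Theorem 2.** *Assume (2.1). There are an absolute constant $c_2$ and a policy $\pi$, which does not use $\sigma$, such that*

$$\Delta_\pi(T)\le c_2\Phi\log^4T.$$

For constant revenues, $\Phi=\sqrt{(N-K)T}$ for every $\sigma$. If $N,K,w,\sigma$ are fixed and $T\to\infty$, then $\Phi$ is of order $\sqrt T$ when two revenues coincide, and of order $T^{1/3}$ otherwise. The next result identifies the best lower bound that holds for all revenue vectors.

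**Corollary 1.** *Assume (2.1), and let*

$$\Psi:=\min\Big\{\sqrt{NT},\ N\Big(\frac{T^2}{\sigma K^2}\Big)^{1/5},\ N\Big(\frac{NT}{\sigma K}\Big)^{1/3}\Big\}.$$

*For every revenue vector and every policy, $\Delta_\pi(T)\ge c_1\Psi/9$. If $w_{i+1}-w_i\ge\alpha/N$ for all $i<N$ and some $\alpha\in(0,1]$, then the policy of Theorem 2 satisfies $\Delta_\pi(T)\le c_2\alpha^{-1/3}\Psi\log^4T$.*

*Proof.* Let $\psi(k):=\min\{\sqrt{NkT/K},\,N(NT/(\sigma Kk))^{1/3}\}$. The first term increases in $k$ and the second decreases. Where they meet, they equal the middle term of $\Psi$. Hence the maximum of $\psi$ over real $k\in[1,K]$ is $\Psi$, and rounding $k$ down loses at most a factor $\sqrt2$.

The $k$-spacings sum to at most $k$, and there are more than $N/2$ of them. Thus $d_k(\lceil N/4\rceil)\le4k/N$, which gives $\Phi\ge4^{-4/3}2^{-1/2}\Psi\ge\Psi/9$. Under the spacing assumption, $d_k(n)\ge\alpha k/N$ for all $k$ and $n$, so $\Phi\le\alpha^{-1/3}\Psi$. $\square$

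The three terms of $\Psi$ take over from one another at $T=N^5/(\sigma^2K^4)$ and at $T=N^5K/\sigma^2$. The first transition is the threshold $\sigma^*:=(N/K)^2\sqrt{N/T}$ from the introduction. We have $\Psi=\sqrt{NT}$ for $\sigma\le\sigma^*$, while $\Psi\le(\sigma^*/\sigma)^{1/5}\sqrt{NT}$ for all $\sigma$.

Both proofs use the description of optimal assortments by an arrangement of lines, due to Rusmevichientong *et al.* [10]. Call $v_i(w_i-z)$ the *score* of product $i$ at $z$, and let

$$F_v(z):=\max_{S\in\mathcal A_K}\sum_{i\in S}v_i(w_i-z).$$

This function is nonnegative, piecewise linear and nonincreasing in $z$, and nondecreasing in $v$. So $z\mapsto z-F_v(z)$ has slope at least one, and the equation $z-F_v(z)=\xi$ has a unique solution $z_v(\xi)$. For all $z$ and $\xi$,

$$z-\xi-r(S,v,\xi)=\frac{z-\xi-\sum_{i\in S}v_i(w_i-z)}{1+v(S)}. \tag{2.2}$$

At $z=z_v(\xi)$, the right-hand side has minimum zero over $S\in\mathcal A_K$. For this $z$, therefore,

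$$r^*(v,\xi)=z-\xi=F_v(z),\qquad R(S,v,\xi)=\frac{F_v(z)-\sum_{i\in S}v_i(w_i-z)}{1+v(S)}. \tag{2.3}$$

The ratio of two scores changes at a speed that does not depend on $v$:

$$\frac{d}{dz}\log\frac{w_j-z}{w_i-z}=\frac{w_j-w_i}{(w_i-z)(w_j-z)},\qquad z<\min\{w_i,w_j\}. \tag{2.4}$$

Finally, taking $k=K$ and $n=N-K$ in the definition of $\Phi$ gives

$$\Phi\ge\tfrac12\min\big\{\sqrt{NT},\,(N^2T/\sigma)^{1/3}\big\}\ge N/2. \tag{2.5}$$

## 3. Proof of Theorem 1

### 3.1. Proof outline

The proof has four steps. First, we select well-separated clusters of products with nearly equal revenues. Second, we construct a baseline preference vector under which the clusters take turns: each is nearly tied for a place in the assortment on its own range of costs. Third, we perturb the baseline and bound the instantaneous regret from below. Fourth, we average over the perturbations.

Within one cluster, the baseline has the form used in [8]. The last step is a change-of-measure argument in the manner of [4,8]. The new ingredients are the selection of the clusters and the way they are chained together. In this section, $\gtrsim$ hides positive constants that depend only on $\underline w$.

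### 3.2. Step 1: Selection of the clusters

Let $(k,n_0)$ attain the maximum in $\Phi$, and let $d:=d_k(n_0)$. Call $\{i,\dots,i+k\}$ a *block* if $w_{i+k}-w_i\le d$. A greedy choice from left to right gives at least $n_0/(k+1)$ disjoint blocks. Keep as many of them as possible subject to their union $U$ having at most $N-K$ elements. Since $k+1\le N-K$, the size $n:=|U|$ is at least $\min\{n_0,(N-K)/2\}\ge n_0/4$. Consequently,

$$\Phi\le4\min\Big\{\sqrt{nkT/K},\ n\big(T/(\sigma Kd)\big)^{1/3}\Big\}. \tag{3.1}$$

Define

$$\epsilon:=\frac n{8\Phi},\qquad h:=\min\Big\{\frac\sigma{2n},\frac{\underline w^2\epsilon}{32kd}\Big\},\qquad\gamma:=\frac{\underline w^2\epsilon}{16h},\qquad\kappa:=\Big\lceil\frac k4\Big\rceil,\qquad M:=\frac{512}{\underline w^2}.$$

Then $\epsilon\le1/4$ by (2.5), and $\gamma\ge(k+1)d$.

For $G\subseteq U$, let $H(G)$ be the smallest interval containing the revenues of $G$. We call $G$ a *cluster* if $|G|\ge2\kappa$ and $H(G)$ has length at most $\gamma/|G|$.

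**Lemma 1.** *There are clusters $G_1,\dots,G_J$ of total size $m\ge n/(20M)$ such that the intervals $H(G_j)$ are disjoint and in increasing order, and the distance $\delta_j$ between $H(G_j)$ and $H(G_{j+1})$ satisfies*

$$\delta_j\ge\frac{M\gamma}{|G_j|+|G_{j+1}|}.$$

*Proof.* We use a Vitali-type selection. Among the remaining products of $U$, pick a largest cluster $G$. Delete every product whose revenue is within distance $M\gamma/|G|$ of $H(G)$. Repeat until no cluster remains.

The revenues deleted in one round are covered by at most $5M$ intervals of length $\gamma/(2|G|)$. Each of these contains the revenues of at most $|G|$ remaining products, since $|G|+1$ of them would form a larger cluster. So the round deletes at most $5M|G|$ products. At the end, every block in our family retains at most $2\kappa-1\le(k+1)/2$ products. Hence at least $n/2$ products were deleted, and the picked clusters have total size at least $n/(10M)$.

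Suppose that $G'$ is picked after $G$. Either $H(G')$ lies at distance at least $M\gamma/|G|$ from $H(G)$, or it contains $H(G)$ with this margin on both sides. In the second case we say that $G'$ *surrounds* $G$. Then $2M\gamma/|G|\le\gamma/|G'|$, so $|G'|\le|G|/2$.

The clusters that surround a given $G$ have intersecting intervals, so each surrounds the earlier ones. Their total size is therefore at most $|G|$. Now discard every cluster that surrounds another one. Each discarded cluster surrounds a retained cluster, so at least half of the total size is retained. The retained clusters have the required separation. $\square$

### 3.3. Step 2: Construction of the baseline

Let $s:=\underline w/32$, $y_1:=s$ and $y_{j+1}:=y_j+h|G_j|$. The *window* of cluster $j$ is $W_j:=[y_j,y_{j+1}]$. All windows lie in $[s,s+\sigma/2]$. We only evaluate scores at points $z\in[0,3\underline w/4]$, where

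$$\underline w/4\le w_i-z\le1\qquad\text{for all }i. \tag{3.2}$$

Let $\hat w_j$ be the largest revenue in $G_j$. Starting from a number $g_1>0$, define recursively

$$\ell_j(z):=g_j\,\frac{\hat w_j-z}{\hat w_j-y_j},\qquad g_{j+1}:=\ell_j(y_{j+1}).$$

Choose $K-\kappa$ products outside $U$ and call them *anchors*. The baseline is

$$v_i^0:=\begin{cases}g_j/(w_i-y_j),& i\in G_j,\\ 4g_1/\underline w,& i\text{ an anchor},\\ 0,&\text{otherwise}.\end{cases}$$

This vector is proportional to $g_1$, and we fix $g_1$ by requiring $F_{v^0}(s)=s$.

Write $x_i^0(z):=v_i^0(w_i-z)$ and $\ell:=\max_j\ell_j$. All products of $G_j$ have score $g_j$ at $y_j$. In each cluster, we designate $\kappa$ products with the highest revenues as *references*. The other products of the clusters form the set $\mathcal T$ of *test products*, which contains at least half of every cluster.

**Lemma 2.** *The following statements hold for $z\in[s,s+\sigma]$.*

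1. *All $v_i^0$ are at most $1/(8K)$. Every product in a cluster satisfies $\ell(z)\ge x_i^0(z)\gtrsim1/K$.*
2. *If $i\in G_j$ and $z\in W_j$, then $x_i^0(z)\ge e^{-\epsilon}\ell(z)$.*
3. *For each $i\in\mathcal T$, at least $K$ products outside $\mathcal T$ have baseline score at least $e^{-\epsilon}x_i^0(z)$ at $z$.*
4. *There are disjoint, possibly empty, intervals $I_j\subseteq W_j$ of total length at least $hm/2$ such that $x_i^0\le e^{-4\epsilon}\ell$ on $I_j$ for all $i$ in clusters other than $G_j$.*

*Proof.* By (2.4), the ratio $\ell_{j+1}/\ell_j$ is increasing, and it equals one at $y_{j+1}$. Thus $\ell=\ell_j$ on $W_j$. For $i\in G_j$, (2.4) also gives $x_i^0\le\ell_j$ to the right of $y_j$ and, if $j>1$, $x_i^0\le\ell_{j-1}$ to the left of $y_j$. Hence $x_i^0\le\ell\le g_1$ on $[s,s+\sigma]$. By (3.2), the anchors have score at least $g_1$ there.

Since $g_j\le g_1$, all $v_i^0$ are at most $4g_1/\underline w$. At $z=s$, at least $K$ products have score at least $g_1$. Therefore

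$$Kg_1\le s\le4Kg_1/\underline w,$$

and $v_i^0\le1/(8K)$. For $i\in G_j$, we have $x_i^0(z)\ge g_j\underline w/4$ and $g_j\ge\ell_1(y_j)\ge g_1\underline w/4$. This proves the first statement.

For $i\in G_j$ and $z\in W_j$, integrating (2.4) from $y_j$ to $z$ gives

$$\log\frac{\ell_j(z)}{x_i^0(z)}\le\frac{16}{\underline w^2}\cdot\frac{\gamma}{|G_j|}\cdot h|G_j|=\epsilon,$$

which is the second statement.

For the third statement, take the anchors and the references of $G_j$ if $z\in W_j$. If $z>y_{J+1}$, take the anchors and the references of $G_J$. Compared with these references, no test product has a larger revenue or a larger score at $y_J$. By (2.4), none has a larger score at $z$.

For the last statement, let $z\in W_j$. If $i$ belongs to an earlier cluster, then $x_i^0(y_j)\le\ell_j(y_j)$ and $\hat w_j-w_i\ge\delta_{j-1}$. By (2.4) and (3.2),

$$\log\big(\ell_j(z)/x_i^0(z)\big)\ge\delta_{j-1}(z-y_j).$$

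If $i$ belongs to a later cluster, the same argument gives the lower bound $\delta_j(y_{j+1}-z)$. It thus suffices to remove from $W_j$ the points within distance $4\epsilon/\delta_{j-1}$ of $y_j$ (if $j>1$) and those within distance $4\epsilon/\delta_j$ of $y_{j+1}$ (if $j<J$). By Lemma 1, the total length removed is at most

$$\sum_{j<J}\frac{8\epsilon}{\delta_j}\le\frac{16\epsilon m}{M\gamma}=\frac{hm}2.\qquad\square$$

Write $z^0(\xi):=z_{v^0}(\xi)$. The map $z\mapsto z-F_{v^0}(z)$ vanishes at $s$ and has slope in $[1,2]$. Hence $z^0(\xi_t)\in[s,s+\sigma]$, and all windows are mapped into $[0,\sigma]$. Denoting the length of $I_j$ by $|I_j|$, we obtain

$$q_j:=\mathbb P\big(z^0(\xi_t)\in I_j\big)\ge|I_j|/\sigma. \tag{3.3}$$

### 3.4. Step 3: Lower bound on the instantaneous regret

For $B\subseteq\mathcal T$, define

$$v_i^B:=\begin{cases}e^{4\epsilon}v_i^0,& i\in B,\\ e^{-4\epsilon}v_i^0,& i\in\mathcal T\setminus B,\\ v_i^0,& i\notin\mathcal T.\end{cases}$$

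All these entries are at most $1/(2K)$. Let $B(\xi):=B\cap G_j$ if $z^0(\xi)\in I_j$ and $|B\cap G_j|\le\kappa$. If there is no such $j$, let $B(\xi):=\emptyset$.

**Lemma 3.** *For all $B\subseteq\mathcal T$, $\xi\in[0,\sigma]$ and $S\in\mathcal A_K$,*

$$R(S,v^B,\xi)\gtrsim\frac\epsilon K\Big(|S\cap(\mathcal T\setminus B)|+|B(\xi)\setminus S|\Big).$$

*Proof.* Put $z^0=z^0(\xi)$ and $z=z_{v^B}(\xi)$. The map $y\mapsto y-F_{v^B}(y)$ has slope at least one, and $F_{v^0}(z^0)\le s$. Therefore

$$|z-z^0|\le|F_{v^B}(z^0)-F_{v^0}(z^0)|\le(e^{4\epsilon}-1)s\le\epsilon\underline w/4.$$

Together with $z\ge\xi\ge0$, this shows that (3.2) applies at $z$. It follows that $(w_i-z)/(w_i-z^0)\in[e^{-\epsilon},e^\epsilon]$ for all $i$.

Let $x_i:=v_i^B(w_i-z)\ge0$, with decreasing rearrangement $x_{(1)}\ge\dots\ge x_{(N)}$. If $i\in\mathcal T\setminus B$, then $x_i\le e^{-3\epsilon}x_i^0(z^0)$, whereas $x_{(K)}\ge e^{-2\epsilon}x_i^0(z^0)$ by Lemma 2(3). Hence

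$$x_{(K)}-x_i\gtrsim\epsilon/K.$$

If $i\in B(\xi)$, then $x_i\ge e^{2\epsilon}\ell(z^0)$ by Lemma 2(2). The anchors and $B(\xi)$ together contain at most $K$ products. By Lemma 2(1) and 2(4), all other products have score at most $e^\epsilon\ell(z^0)$. Hence

$$x_i-x_{(K+1)}\gtrsim\epsilon/K.$$

For $\lambda\in[x_{(K+1)},x_{(K)}]$, we have $F_{v^B}(z)=K\lambda+\sum_i(x_i-\lambda)_+$, and so

$$F_{v^B}(z)-\sum_{i\in S}x_i\ge\sum_{i\in S}(\lambda-x_i)_++\sum_{i\notin S}(x_i-\lambda)_+.$$

Average this inequality over $\lambda=x_{(K)}$ and $\lambda=x_{(K+1)}$. The lemma now follows from (2.3), because $1+v^B(S)\le2$. $\square$

### 3.5. Step 4: Change of measure and conclusion

Fix a policy, and write $\mathbb P_B$ and $\mathbb E_B$ for probability and expectation under $v^B$. For $i\in G_j\cap\mathcal T$, let

$$N_i:=\sum_{t=1}^T\mathbf 1\{i\in S_t\},\qquad N_i':=\sum_{t=1}^T\mathbf 1\{z^0(\xi_t)\in I_j,\ i\notin S_t\}.$$

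Put $p_j:=\kappa/(2|G_j|)\le1/4$.

**Lemma 4.** *If $i\in G_j\cap\mathcal T$ and $B\subseteq\mathcal T\setminus\{i\}$, then*

$$\mathbb E_B[N_i]+p_j\,\mathbb E_{B\cup\{i\}}[N_i']\ge\min\Big\{\frac K{32\epsilon^2},\frac{p_jq_jT}4\Big\}.$$

*Proof.* We may assume that $\mathbb E_B[N_i]$ is smaller than the right-hand side. For an assortment containing $i$, the choice distributions form an exponential family in $\log v_i$. The second derivative of its log-partition function is at most $v_i\le1/(2K)$ on the relevant range. Changing $\log v_i$ by $8\epsilon$ thus gives a Kullback–Leibler divergence of at most $16\epsilon^2/K$. Assortments without $i$ give divergence zero. By the chain rule,

$$\mathrm{KL}(\mathbb P_B\,\|\,\mathbb P_{B\cup\{i\}})\le16\epsilon^2\,\mathbb E_B[N_i]/K\le1/2.$$

By Pinsker's inequality, the total variation distance is at most $1/2$.

Given the history before period $t$, the probability of $\{z^0(\xi_t)\in I_j,\ i\notin S_t\}$ lies in $[0,q_j]$. It is the same function of the history under both measures. Therefore

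$$\mathbb E_{B\cup\{i\}}[N_i']\ge\mathbb E_B[N_i']-\frac{q_jT}2\ge\frac{q_jT}2-\mathbb E_B[N_i]\ge\frac{q_jT}4.\qquad\square$$

*Proof of Theorem 1.* Draw $B$ by including each $i\in G_j\cap\mathcal T$ independently with probability $p_j$. By Lemma 3,

$$\Delta_\pi(T)\gtrsim\frac\epsilon K\sum_{j}\sum_{i\in G_j\cap\mathcal T}\mathbb E\Big[\mathbf 1\{i\notin B\}\,\mathbb E_B[N_i]+\mathbf 1\{i\in B,\ |B\cap G_j|\le\kappa\}\,\mathbb E_B[N_i']\Big].$$

In the term for $i$, condition on $B\setminus\{i\}$. By Markov's inequality, this set has fewer than $\kappa$ elements in $G_j$ with probability at least $1/2$. On that event we apply Lemma 4. Using (3.3) and $|G_j|\ge|I_j|/h$, we find

$$\Delta_\pi(T)\gtrsim\sum_j\min\Big\{\frac{|G_j|}\epsilon,\frac{\epsilon k|I_j|T}{\sigma K}\Big\}\ge\sum_j\frac{|I_j|}h\,\min\Big\{\frac1\epsilon,\frac{\epsilon khT}{\sigma K}\Big\}.$$

Lemmas 1 and 2(4) give $\sum_j|I_j|/h\gtrsim n$. Inserting the definition of $h$ yields

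$$\Delta_\pi(T)\gtrsim\min\Big\{\frac n\epsilon,\ \frac{\epsilon kT}K,\ \frac{\epsilon^2nT}{\sigma Kd}\Big\}.$$

By (3.1) and $\epsilon=n/(8\Phi)$, each of the three terms is at least $\Phi/4096$. All preference vectors used in the proof lie in $[0,1]^N$. $\square$

## 4. Proof of Theorem 2

### 4.1. Proof outline

This proof also has four steps. First, we define an optimistic policy and bound its total estimation error for each product. Second, we reduce the regret to the loss from ranking products incorrectly. Third, we show that a product can take part in a large ranking error often only if many revenues lie close to its own. Fourth, we count such products by means of the spacings.

Optimism for the MNL model goes back to [2]. The comparison of each product with the no-purchase option, and the harmonic summation in Lemma 5, follow [11]. The improvement over $\sqrt{NT}$ comes from Steps 2–4. In this section, $\lesssim$ hides absolute constants.

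### 4.2. Step 1: The policy and its estimation error

Let $L:=3\log T$. Among the periods before $t$ in which $i$ was offered, let $a_{i,t}$ count the purchases of $i$ and let $b_{i,t}$ count the no-purchases. Define

$$\bar v_{i,t}:=\min\bigg\{T,\ \Big(\frac{\sqrt{a_{i,t}}+\sqrt L}{(\sqrt{b_{i,t}}-\sqrt L)_+}\Big)^2\bigg\},\qquad Z_t:=z_{\bar v_t}(\xi_t),\qquad\bar x_{i,t}:=\bar v_{i,t}(w_i-Z_t).$$

Among the products with $w_i>Z_t$, the policy offers the $K$ with the largest $\bar x_{i,t}$, or all of them if there are fewer than $K$. Ties are broken by index. This assortment is optimal for $\bar v_t$ and $\xi_t$. By (2.3), we have $Z_t\ge0$ and

$$\sum_{i\in S_t}\bar x_{i,t}=Z_t-\xi_t\le1,\qquad 0<\bar x_{i,t}\le\min\{1,\bar v_{i,t}\}\quad(i\in S_t). \tag{4.1}$$

Fix $v\in\mathcal V$. Put $u_i:=\min\{v_i,T\}$ and $\eta_{i,t}:=1-u_i/\bar v_{i,t}$. Let $\mathcal E_t$ be the event that, for all $i$,

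$$\eta_{i,t}\ge0\qquad\text{and}\qquad\eta_{i,t}^2\min\{1,\bar v_{i,t}\}\le\frac{512L}{b_{i,t}+1}. \tag{4.2}$$

For a nonnegative process $X=(X_t)$, write

$$\langle X\rangle:=\sum_{t=1}^T\mathbb E\Big[\frac{\mathbf 1_{\mathcal E_t}X_t}{1+v(S_t)}\Big].$$

This is an integral with respect to a measure of mass at most $T$. From now on, we drop the index $t$ where possible.

**Lemma 5.** *We have $\mathbb P(\mathcal E_t^c)\le2/T$ for all $t$. Moreover, with $\Lambda:=512L^2$, every product $i$ satisfies*

$$\big\langle\mathbf 1\{i\in S\}\,\eta_i^2\min\{1,\bar v_i\}\big\rangle\le\Lambda. \tag{4.3}$$

*Proof.* Consider the successive periods in which $i$ is offered and the choice is $0$ or $i$. Whatever the past and the assortment, the choice in such a period is $i$ with probability $q:=v_i/(1+v_i)$. We may therefore read these outcomes from an i.i.d. Bernoulli sequence.

Let the first $n$ terms contain $a$ successes and $b$ failures. By Chernoff's bound, $n\,\mathrm{KL}(\mathrm{Ber}(a/n)\|\mathrm{Ber}(q))\le L$ with probability at least $1-2e^{-L}$. Since the divergence dominates the squared Hellinger distance, this implies

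$$|\sqrt a-\sqrt{nq}|\le\sqrt L,\qquad|\sqrt b-\sqrt{n(1-q)}|\le\sqrt L.$$

These inequalities hold for all $i$ and all $n\le T$, except with probability at most $2NTe^{-L}\le2/T$. We show that they imply (4.2).

Since $v_i=q/(1-q)$, they give $\bar v_i\ge u_i$, so $\eta_i\in[0,1]$. If $b<4L$, the second part of (4.2) is immediate. Otherwise, put $\alpha:=\sqrt a+\sqrt L$, $\beta:=\sqrt b-\sqrt L\ge\sqrt b/2$ and $\hat v:=(\alpha/\beta)^2\ge v_i$. Then

$$\sqrt{\frac{v_i}{\hat v}}\ge\frac{(1-2\sqrt L/\alpha)_+}{1+2\sqrt L/\beta}\ge1-\frac{4\sqrt L}{\min\{\alpha,\beta\}}.$$

Thus $\eta_i\le1-v_i/\hat v\le8\sqrt L/\min\{\alpha,\beta\}$. As $\min\{1,\bar v_i\}\le\min\{\alpha,\beta\}^2/\beta^2$, we get

$$\eta_i^2\min\{1,\bar v_i\}\le\frac{64L}{\beta^2}\le\frac{512L}{b+1}.$$

Finally, $1/(1+v(S_t))$ is the conditional probability of a no-purchase. The left-hand side of (4.3) is therefore at most

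$$512L\ \mathbb E\sum_{t=1}^T\frac{\mathbf 1\{i\in S_t,\,Y_t=0\}}{b_{i,t}+1}\le512L(1+\log T)\le\Lambda.\qquad\square$$

### 4.3. Step 2: Reduction to ranking errors

Let $x_i:=u_i(w_i-Z)=(1-\eta_i)\bar x_i$, and define

$$Q:=F_u(Z)-\sum_{i\in S}x_i,\qquad\Gamma:=\sum_{i\in S}\eta_i^2\min\{1,\bar v_i\},\qquad\tau:=\frac N{4\Phi}.$$

By (2.5), $\tau\le1/2$. We call a period *regular* if $\Gamma<\tau^2$.

**Lemma 6.** *The regret of the policy satisfies*

$$\Delta_\pi(T,v)\le3+(4\Lambda+1)\Phi+2\langle\mathbf 1\{\text{regular}\}\,Q\rangle.$$

*Proof.* Periods in which $\mathcal E_t$ fails contribute at most $2$ in total, so we work on $\mathcal E_t$.

We first claim that $r^*(v,\xi)\le r^*(u,\xi)+1/T$. Take an optimal assortment for $v$ whose products all satisfy $w_i\ge z_v(\xi)$. If $u$ and $v$ agree on it, the claim is clear. Otherwise it contains a product with $u_i=T$, and $r(\{i\},u,\xi)\ge\frac T{T+1}r^*(v,\xi)$. This proves the claim.

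Let $z:=z_u(\xi)$. Since $u\le\bar v$, we have $z\le Z<w_i$ for $i\in S$. The claim, (2.2) and (2.3) now give

$$R(S,v,\xi)-\frac1T\le\frac{z-\xi-\sum_{i\in S}u_i(w_i-z)}{1+v(S)}=\frac{1+u(S)}{1+v(S)}\,R(S,u,\xi). \tag{4.4}$$

The numerator in the middle increases when $z$ is replaced by $Z$. By (4.1) and the Cauchy–Schwarz inequality, it is thus at most

$$\sum_{i\in S}(\bar x_i-x_i)=\sum_{i\in S}\eta_i\bar x_i\le\sqrt\Gamma. \tag{4.5}$$

In an irregular period, $\sqrt\Gamma\le\Gamma/\tau$. By (4.3), the right-hand sides of (4.4) in these periods have expected total at most $N\Lambda/\tau=4\Lambda\Phi$.

Now consider a regular period, and put $\delta:=F_{\bar v}(Z)-F_u(Z)$. By (4.5), $0\le\delta\le\tau$. Also $z_u(\xi+\delta)=Z$, so that $R(S,u,\xi+\delta)=Q/(1+u(S))$.

The function $f:=r^*(u,\cdot)$ is convex, with right derivative $f'\in[-1,0]$. Since $r(S,u,\cdot)$ is affine and $R(S,u,\xi+2\delta)\ge0$,

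$$\begin{aligned}R(S,u,\xi)&\le2R(S,u,\xi+\delta)+f(\xi)-2f(\xi+\delta)+f(\xi+2\delta)\\&\le\frac{2Q}{1+u(S)}+\tau\big(f'(\xi+2\tau)-f'(\xi)\big).\end{aligned}$$

The last term is nonnegative and depends only on $\xi$. Integrating it over $[0,\sigma]$ shows that its expected total over all periods is at most

$$T\min\Big\{\tau,\frac{2\tau^2}\sigma\Big\}=\min\Big\{\frac{NT}{4\Phi},\frac{N^2T}{8\sigma\Phi^2}\Big\}\le\Phi,$$

by (2.5). Substituting in (4.4) and using $u(S)\le v(S)$ completes the proof. $\square$

We also need to know that $Z$ is spread out. For every deterministic Borel set $A\subseteq\mathbb R$ of Lebesgue measure $|A|$,

$$\big\langle\mathbf 1\{\text{regular},\ Z\in A\}\big\rangle\le2T|A|/\sigma. \tag{4.6}$$

Indeed, $\Gamma<1/4$ in a regular period, so the $\bar v_i$ of the offered products with $\eta_i>1/2$ sum to less than one. The other offered products have $\bar v_i\le2v_i$. Hence $1+\bar v(S)\le2(1+v(S))$. Given the past, $\xi=Z-F_{\bar v}(Z)$ has derivative $1+\bar v(S)$ with respect to $Z$, except at finitely many points. A change of variables gives $\mathbb E[\mathbf 1\{Z\in A\}/(1+\bar v(S))]\le|A|/\sigma$, and (4.6) follows.

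### 4.4. Step 3: The ranking errors of a single product

Among the products with $w_i>Z$, let $S^*$ consist of the $|S|$ with the largest $x_i$, breaking ties by index. Then $S^*$ attains $F_u(Z)$. Let $D:=S\setminus S^*$. If $D$ is nonempty, then $|S^*|=K$. On $\mathcal E_t$, all $i\in D$ and $j\in S^*\setminus S$ satisfy

$$x_i\le x_j\le\bar x_j\le\bar x_i,\qquad x_i\le F_u(Z)/K\le1/K. \tag{4.7}$$

In particular, $Q\le\sum_{i\in D}\eta_i\bar x_i$. By (4.1) and (4.3), the terms with $\eta_i>1/2$ contribute at most $2N\Lambda$ to the integral of this sum.

We sort the other terms by the size of $D$. For $k\in[K]$ a power of two, let $\chi_{i,k}$ indicate that the period is regular and that

$$i\in D,\qquad\eta_i\le1/2,\qquad5k-4\le|D|<10k-4.$$

With $E_{i,k}:=\langle\chi_{i,k}\,\eta_i\bar x_i\rangle$, we obtain

$$\langle\mathbf 1\{\text{regular}\}\,Q\rangle\le2N\Lambda+\sum_k\sum_{i=1}^NE_{i,k}. \tag{4.8}$$

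The density of the revenues around $w_i$ is measured by

$$\rho_{i,k}:=\max\Big\{\frac{|j-i|}{|w_j-w_i|}:\ j\in[N],\ |j-i|\ge2k-1\Big\}\in[0,\infty],$$

where an empty maximum is zero.

**Lemma 7.** *For every $P\subseteq[N]$ and every $i\in[N]$,*

$$\sum_{j\in P}E_{j,k}\lesssim L\sqrt{\frac{|P|kT}K},\qquad E_{i,k}\lesssim L^{5/3}\Big(\frac{T\rho_{i,k}}{\sigma Kk}\Big)^{1/3}.$$

*Proof.* We work on $\mathcal E_t$. If $\chi_{i,k}=1$, then $\bar x_i\le2x_i\le2/K$ by (4.7). Hence $\sum_i\chi_{i,k}\bar x_i\le20k/K$. By the Cauchy–Schwarz inequality, (4.1) and (4.3),

$$\sum_{j\in P}E_{j,k}\le\Big\langle\sum_{j\in P}\chi_{j,k}\eta_j^2\bar x_j\Big\rangle^{1/2}\Big\langle\sum_{j\in P}\chi_{j,k}\bar x_j\Big\rangle^{1/2}\le\sqrt{|P|\Lambda\cdot\frac{20kT}K}.$$

For the second bound, we may assume that $\rho_{i,k}<\infty$. Fix $\eta>0$, and suppose that $\chi_{i,k}=1$ and $\eta_i\le\eta$. By (4.7), every $j\in S^*\setminus S$ satisfies

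$$0\le\log(x_j/x_i)\le-\log(1-\eta_i)\le2\eta.$$

There are at least $5k-4$ such $j$, and at most $4k-4$ of them have $|j-i|<2k-1$. So, for at least $k$ indices $j$ with $|j-i|\ge2k-1$, the point $Z$ lies in the deterministic set

$$A_{ij}:=\Big\{z\in[0,\min\{w_i,w_j\}):\ 0\le\log\frac{u_j(w_j-z)}{u_i(w_i-z)}\le2\eta\Big\}.$$

We take $A_{ij}$ to be empty if $u_iu_j=0$. For $|j-i|\ge2k-1$, (2.4) gives

$$|A_{ij}|\le\frac{2\eta}{|w_j-w_i|}\le\frac{2\eta\rho_{i,k}}{|j-i|}.$$

Since $\sum_{j\ne i}1/|j-i|\le2L$, it follows from (4.6) that

$$\langle\chi_{i,k}\mathbf 1\{\eta_i\le\eta\}\rangle\le\frac1k\sum_{j:\,|j-i|\ge2k-1}\frac{2T|A_{ij}|}\sigma\le\frac{8LT\eta\rho_{i,k}}{\sigma k}.$$

In these periods, $\eta_i\bar x_i\le2\eta/K$. The periods with $\eta_i>\eta$ contribute at most $\Lambda/\eta$, by (4.3). Therefore

$$E_{i,k}\le\frac\Lambda\eta+\frac{16LT\eta^2\rho_{i,k}}{\sigma Kk}.$$

Taking the infimum over $\eta>0$ proves the claim. $\square$

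### 4.5. Step 4: Counting products and conclusion

**Lemma 8.** *For $k\in[K]$ and $n\in[N]$, the $n$th largest of $\rho_{1,k},\dots,\rho_{N,k}$ is at most $4k/d_k(\lceil n/8\rceil)$.*

*Proof.* Denote this value by $\rho$; we may assume that $\rho>0$. At least $n$ products are endpoints of integer intervals $\{a,\dots,b\}$ with

$$b-a+1\ge2k,\qquad w_b-w_a\le(b-a)/\rho.$$

Take a minimal subfamily of these intervals with the same union, and list it from left to right. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. One of these two families has total cardinality at least $n/2$.

An interval $\{a,\dots,b\}$ in that family contains $b-a+1-k\ge(b-a+1)/2$ of the $k$-spacings. Their sum is at most $k(w_b-w_a)$, so their mean is at most $2k/\rho$. At least half of them are therefore at most $4k/\rho$. In total, at least $n/8$ spacings are at most $4k/\rho$, which means that $d_k(\lceil n/8\rceil)\le4k/\rho$. $\square$

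*Proof of Theorem 2.* Fix a power of two $k\le K$, and order the products by decreasing $\rho_{i,k}$. Let $n^*$ be the largest $n\in\{0,\dots,N\}$ with $\sqrt{\lceil n/8\rceil kT/K}\le\Phi$. By the first bound of Lemma 7, the $E_{i,k}$ of the first $n^*$ products sum to $\lesssim L\Phi$.

For $n>n^*$, the definition of $\Phi$ forces

$$\lceil n/8\rceil\Big(\frac T{\sigma K\,d_k(\lceil n/8\rceil)}\Big)^{1/3}\le\Phi.$$

By Lemma 8 and the second bound of Lemma 7, the product in position $n$ then has $E_{i,k}\lesssim L^{5/3}\Phi/n$. Summing over $n$ gives $\sum_iE_{i,k}\lesssim L^{8/3}\Phi$.

There are $\lesssim L$ values of $k$. Combining Lemma 6 with (4.8) and $N\le2\Phi$, we conclude that

$$\Delta_\pi(T,v)\lesssim L^{11/3}\Phi\lesssim\Phi\log^4T,$$

uniformly in $v\in\mathcal V$. $\square$
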